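\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\mm}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uX}{\underline{\mm{X}}}
\newcommand{\uY}{\underline{\mm{Y}}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}

\title{The Cost of Splitting in Backward Reachability: Exact and Approximate Minkowski Differences of Unions of Constrained Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods under-approximate the backward reachable sets of uncertain nonlinear systems by unions of convex pieces, and subtract the disturbance set from each piece. Pieces smaller than the disturbance set are lost, so finer splitting can destroy the result. We study how many pieces it takes to avoid this loss.
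First, we give an exact formula for the Minkowski difference between a union of $m$ constrained zonotopes and a fixed polytope of dimension $p$. In any state dimension, it yields in polynomial time a hybrid zonotope with $O(m^p\log m)$ binary factors, and $\Omega(m^p)$ are necessary in the worst case.
Second, we fix the state dimension $n\ge2$ and consider $C^2$ dynamics, bounded polytopic constraints, and a disturbance set that is the sum of a polytope and an ellipsoid of dimension $d\ge1$. We give a sound splitting algorithm that keeps every state that is still winning when the disturbance set is enlarged by $\eps$. The Minkowski difference it passes from one step to the next has $O(\eps^{-\beta})$ pieces and generators, uniformly in the horizon, where $\beta=n-(d+1)/2$. For each such disturbance set, a single smooth system shows that this size is optimal. The exponent is thus $n-1$ for every zonotope other than a point and $(n-1)/2$ for full-dimensional ellipsoids. No compact convex disturbance set has a smaller worst-case exponent than the latter.
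\end{abstract}

\section{Introduction}

\subsubsection{Backward Reachability Analysis}
A backward reachable set (BRS) collects the states from which a controller can safely force a system into a target, whatever the disturbance does. One step of its computation is a Minkowski difference with the disturbance set, followed by a preimage under the dynamics \cite{br}. Yang, Zhang, Jeannin and Ozay \cite{yang} implement this recursion for nonlinear systems with constrained zonotopes \cite{scott}. To control the linearization error and to pass around obstacles, they split the sets into pieces, as in forward analysis \cite{althoff}. They point out two difficulties: the number of pieces can grow exponentially, and subtracting the disturbance piece by piece is conservative \cite[Sec.~VI-B]{yang}. The second difficulty gets worse as the pieces get smaller.

Grid and interval methods \cite{bansal,liu,li} avoid this problem. Some are robustly complete, i.e., they keep every state that is winning against a disturbance enlarged by $\eps$ \cite{liu,li}. However, a grid of spacing $\eps$ has order $\eps^{-n}$ cells, and order $\eps^{-(n-1)}$ along a hypersurface. Linearization is accurate to $\eps$ on cells of size $\sqrt\eps$. One may therefore hope that splitting can give the same guarantee with the square root of this number of pieces.

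\subsubsection{Minkowski Difference}
For a single constrained zonotopic minuend, exact formulas and under-approximations are given in \cite{rk,yang,vinod}. Recent nonlinear methods grow convex sets along individual trajectories \cite{trees}. For a union of polyhedra, the exact difference is obtained by taking complements \cite{rakovic}. This needs the facets of the pieces, and a constrained zonotope can have exponentially many. Hybrid zonotopes \cite{bird} describe unions compactly and have been applied to robust precursor sets \cite{siefert}. We know of no earlier polynomial-size exact representation for the difference between a union of constrained zonotopes and a polytope of fixed dimension.

\subsubsection{Convex Approximation}
A convex body can be approximated to accuracy $\eps$ with $O(\eps^{-(n-1)/2})$ facets \cite{dudley}. Max-plus methods obtain a similar rate for semiconvex value functions \cite{gaubert}. Neither result applies directly to a BRS. It is not convex, and alternating between control and disturbance does not preserve semiconvexity.

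\subsubsection{Contributions}
We address both difficulties of splitting, with lower bounds that match or nearly match.

\emph{i)} We give an exact formula for the Minkowski difference between a union of $m$ compact convex sets and a polytope (Theorem~\ref{thm:formula}). It uses only sums, intersections and unions. For constrained zonotopes and a fixed subtrahend of dimension $p$, it gives in polynomial time a hybrid zonotope with $O(m^p\log m)$ binary factors, in any state dimension (Theorem~\ref{thm:hz}). This number is optimal up to the logarithm (Proposition~\ref{prop:hard}).

\emph{ii)} Fix the dimensions, and let the disturbance set be the sum of a polytope and an ellipsoid of dimension $d\ge1$. For $C^2$ dynamics and bounded polytopic constraints, we give a sound and robustly complete splitting algorithm. The Minkowski difference that it stores has size $O(\eps^{-\beta})$ at every step, where
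\begin{align}
\beta=n-\tfrac{d+1}{2}\label{eq:beta}
\end{align}
(Theorem~\ref{thm:alg}). The constant depends on neither the horizon nor the dynamics.

\emph{iii)} For every such disturbance set and $n\ge2$, we construct one smooth system that needs $\Omega(\eps^{-\beta})$ convex pieces at a horizon $O(\log(1/\eps))$, both for the Minkowski difference and for the BRS itself (Theorem~\ref{thm:lower}). In the worst case, the square-root saving is therefore impossible for zonotopic disturbances. For the stored difference, it is attained with full-dimensional ellipsoidal disturbances.

The optimality in ii) and iii) concerns the size of the representation. We do not claim a better running time than gridding.

\section{Notations \& Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\mm{B}$ for its closed unit ball. The Minkowski sum is denoted by $\oplus$, and $\mm{S}\ominus\mm{R}:=\{x\mid x+\mm{R}\subseteq\mm{S}\}$. An \emph{ellipsoid of dimension $d$} is an injective linear image of the unit ball of $\R^d$. For $\mm{S}_1\subseteq\mm{S}_2$, let $\cov(\mm{S}_1,\mm{S}_2)$ be the least number of convex subsets of $\mm{S}_2$ that cover $\mm{S}_1$.

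A \emph{constrained zonotope} is a set $\{G\theta+c\mid\theta\in[-1,1]^N,\ A\theta=b\}$. The tuple $\langle G,c,A,b\rangle$ is its \emph{CG-Rep}, which has $N$ \emph{generators}. If $N_{\rm b}$ entries of $\theta$ are restricted to $\{-1,1\}$, the set is a \emph{hybrid zonotope} with $N_{\rm b}$ \emph{binary factors}. It is a union of at most $2^{N_{\rm b}}$ constrained zonotopes. Adding slack variables turns any projection of a bounded mixed-binary linear system into a hybrid zonotope with one binary factor per binary variable.

\begin{lem}[From \cite{scott,rk}]\label{lem:cz}
Constrained zonotopes are closed under affine maps, products, Minkowski sums, and intersection with a halfspace or with an affine preimage of a constrained zonotope. A CG-Rep of the result is computable in polynomial time. The generator counts of the operands add up, a halfspace counting as one.
\end{lem}

\begin{lem}[See \cite{kg}]\label{lem:mink}
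The following hold.
\begin{itemize}
\item[i)] $\mm{S}\ominus(\mm{R}_1\oplus\mm{R}_2)=(\mm{S}\ominus\mm{R}_1)\ominus\mm{R}_2$.
\item[ii)] $\mm{S}\ominus(\mm{R}_1\cup\mm{R}_2)=(\mm{S}\ominus\mm{R}_1)\cap(\mm{S}\ominus\mm{R}_2)$.
\item[iii)] For compact $\mm{R}$, subtracting $\mm{R}$ from $\{x\mid h_i^\top x\le a_i\ \forall i\}$ replaces each $a_i$ by $a_i-\max h_i^\top\mm{R}$.
\end{itemize}
\end{lem}

\begin{lem}[Sperner \cite{sperner}]\label{lem:sperner}
Triangulate a simplex, and label each vertex with the index of one of its positive barycentric coordinates. Then the number of small simplices that carry all labels is odd.
\end{lem}

\section{Problem Description}

Consider the system $x_{t+1}=f(x_t,u_t)+w_t$ with state $x\in\R^n$, control $u\in\mm{U}\subseteq\R^q$ and disturbance $w\in\mm{W}$. Starting from a target $\mm{X}_0$, the BRSs are given by
\begin{align}
\mm{Y}_k&=\mm{X}_k\ominus\mm{W},\label{eq:Y}\\
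\mm{X}_{k+1}&=\{x\in\mm{X}_{\rm safe}\mid\exists u\in\mm{U}:f(x,u)\in\mm{Y}_k\}.\label{eq:X}
\end{align}
The set $\mm{Y}_k$ is all that has to be stored. It determines $\mm{X}_{k+1}$, and it defines the control law: choose $u\in\mm{U}$ with $f(x,u)\in\mm{Y}_k$.

Let $\mm{X}_k^\eps$ and $\mm{Y}_k^\eps$ be the sets obtained when $\mm{W}$ is replaced by $\mm{W}\oplus\eps\mm{B}$. We seek unions of constrained zonotopes such that, for all $k$,
\begin{align}
\mm{X}_k^\eps\subseteq\uX_k\subseteq\mm{X}_k,\qquad
\mm{Y}_k^\eps\subseteq\uY_k\subseteq\mm{Y}_k.\label{eq:goal}
\end{align}

\begin{assump}\label{as:sys}
The sets $\mm{X}_0$ and $\mm{X}_{\rm safe}$ are finite unions of constrained zonotopes, and $\mm{U}$ is a constrained zonotope. The map $f$ is $C^2$, with a known bound on its second derivatives over a box containing $\mm{X}_{\rm safe}\times\mm{U}$.
\end{assump}

\begin{assump}\label{as:W}
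$\mm{W}=\mm{Z}\oplus\mm{E}$, where $\mm{Z}$ is a polytope (possibly a point) and $\mm{E}$ is an ellipsoid of dimension $d\ge1$.
\end{assump}

Every zonotope other than a point satisfies Assumption~\ref{as:W} with $d=1$, since one of its generators can serve as $\mm{E}$.

Piecewise subtraction from linearization cells does not achieve \eqref{eq:goal}. To see this, let $f(x,u)=g(x)+Bu$ and let $\mm{W}$ contain a translate of the segment $[-w,w]$. Suppose that $|g_1(x+w)-2g_1(x)+g_1(x-w)|\ge\gamma>0$ for all $x$. A piece on which $g_1$ differs from an affine function by less than $\gamma/4$ contains no translate of $\mm{W}$. For all small linearization tolerances, the second step therefore returns the empty set. This leaves two challenges:
\begin{itemize}
\item[C1)] to subtract a set from a union as a whole;
\item[C2)] to keep the number of pieces from growing with $k$.
\end{itemize}
They are solved in Sec.~\ref{sec:exact} and Sec.~\ref{sec:reduce}. Sec.~\ref{sec:brs} combines the solutions, and Sec.~\ref{sec:example} proves optimality.

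\section{Computing $(\bigcup_i\mm{C}_i)\ominus\mm{W}$}\label{sec:exact}

In this section $\mm{X}=\mm{C}_1\cup\dots\cup\mm{C}_m\subseteq\R^n$ with $m\ge2$, each $\mm{C}_i$ is compact and convex, and the subtrahend is a polytope of dimension $p\ge1$. Implied constants depend only on $p$.

\subsection{Complexity Analysis}

We first show that the pieces of the exact difference are too many to list.

\begin{prop}\label{prop:hard}
Let $\mm{W}\subseteq\R^p$ be a full-dimensional polytope, $m\ge4p$ and $M=\lfloor m/(4p)\rfloor$. There are $m$ constrained zonotopes in $\R^{M^p+p}$, each with $O(M^p)$ generators, such that $\mm{X}\ominus(\{0\}\times\mm{W})$ is not a union of fewer than $2^{M^p}$ convex sets. As a hybrid zonotope, it needs at least $M^p$ binary factors.
\end{prop}

\begin{proof}
Let $\tau(j)=j+j^2/(2pM^2)$. For $a\in\{1,\dots,M\}^p$, put $v_a=(\tau(a_1),\dots,\tau(a_p))$. After an affine change of coordinates, all $v_a$ lie in $\mm{W}$. Let the \emph{layer} $L_s$ consist of the $a$ with $\sum_la_l=s$. At most $pM$ layers are nonempty.

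For $a\in L_s$, the coordinates of $v_a$ sum to a number in $(s,s+\frac12]$. So $v_a$ is outside the convex hull of the points of any other layer. The strictly concave function $\xi\mapsto\sum_l\tau^{-1}(\xi_l)$ equals $s$ at all points of layer $s$. So $v_a$ is not a convex combination of these points in which its own weight is at most $\frac12$. By compactness, there is $\eta\in(0,\frac12)$ such that every $v_a$ has $\ell_\infty$-distance more than $\eta$ from all these hulls and combinations.

Write points as $(y,\xi)$, where $y\in[0,1]^{M^p}$ is indexed by $a$. Take a box containing $\mm{W}$. For each axis $l$, deleting the $M$ open strips $|\xi_l-\tau(j)|<\eta$ from the box leaves at most $M+1$ smaller boxes. Their products with $[0,1]^{M^p}$ are our first sets. They cover all of $[0,1]^{M^p}\times\mm{W}$ except the points with $\|\xi-v_a\|_\infty<\eta$ for some $a$.

For each layer, add the set of $(y,\xi)$ such that
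\begin{align*}
\textstyle\|\xi-\sum_{a\in L_s}\lambda_av_a\|_\infty\le\eta
\end{align*}
for some probability vector $\lambda$ with all $\lambda_a\le y_a$. Add also the set defined in the same way with $\lambda_a\le1-y_a$. There are at most $p(M+1)+2pM\le m$ sets in total, and we repeat one if necessary. Each is a projection of a polytope given by $O(M^p)$ inequalities.

If $y$ is binary, the cube around each $v_a$ is covered by one of the two sets of its layer, with $\lambda_a=1$. Hence $(y,0)$ belongs to the difference. The midpoint of two distinct binary vectors has some $y_a=\frac12$, and then $(y,v_a)\notin\mm{X}$ by the choice of $\eta$. Thus no convex subset of the difference contains two of these $2^{M^p}$ points.
\end{proof}

\subsection{An Exact Formula}

By Lemma~\ref{lem:mink} ii), it suffices to subtract a $p$-simplex $\Delta$. Let $t_0,\dots,t_p$ be its barycentric coordinates and $F_j=\{t_j=0\}$ its facets. Give the facets new labels $\Phi=\{\phi_0,\dots,\phi_p\}$, and let $I=\{1,\dots,m\}\cup\Phi$. For each $(p+1)$-element subset $S\neq\Phi$ of $I$, define the convex set
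\begin{align}
\mm{P}_S=\Big(\bigcap_{i\in S\setminus\Phi}\mm{C}_i\Big)\oplus
\Big(-\big(\Delta\cap\bigcap_{\phi_j\in S}F_j\big)\Big).
\end{align}
A family $\mm{F}$ of such subsets is a \emph{filling} if, for every $p$-element subset $R$ of $I$,
\begin{align}
\#\{S\in\mm{F}\mid S\supseteq R\}\text{ is odd}\iff R\subseteq\Phi.\label{eq:parity}
\end{align}
This condition does not involve the sets $\mm{C}_i$. For $p=1$, the minimal fillings are the paths from $\phi_0$ to $\phi_1$ through $\{1,\dots,m\}$.

\begin{thm}\label{thm:formula}
$\displaystyle\mm{X}\ominus\Delta=\bigcup_{\mm{F}\text{ a filling}}\ \bigcap_{S\in\mm{F}}\mm{P}_S.$
\end{thm}

For a fixed $x$, this is a homological coverage test of the kind used for sensor networks by de Silva and Ghrist \cite{dsg}. It yields a set representation because the test only asks that certain intersections be nonempty, and each such requirement is convex in $x$.

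\begin{proof}
Fix $x$. Let $A_i=\Delta\cap(\mm{C}_i-x)$ for $i\le m$, let $A_{\phi_j}=F_j$, and let $A_R=\bigcap_{i\in R}A_i$. Then $x\in\mm{P}_S$ iff $A_S\neq\emptyset$, and $x\in\mm{X}\ominus\Delta$ iff $A_1,\dots,A_m$ cover $\Delta$.

``$\supseteq$'': Let $A_S\ne\emptyset$ for all $S$ in a filling $\mm{F}$. For each nonempty subset $R$ of a member of $\mm{F}$, pick $a_R\in A_R$. When $R\subsetneq\Phi$, pick the barycenter of the face $A_R$. Let $\sigma(R)$ be the formal sum, modulo $2$, of the affine simplices $[a_{R_1},\dots,a_{R_r}]$ over all chains $R_1\subset\dots\subset R_r=R$ with $\#R_l=l$. By convexity, each such simplex lies in $A_{R_1}$. It therefore lies in $\Omega:=\partial\Delta\cup A_1\cup\dots\cup A_m$.

In the boundary of $\sigma(S)$, every face that retains the last vertex $a_S$ occurs twice. So $\partial\sigma(S)$ is the sum of $\sigma(R)$ over the $p$-element subsets $R$ of $S$. By \eqref{eq:parity}, the boundary of $\sum_{S\in\mm{F}}\sigma(S)$ is the sum of $\sigma(R)$ over the $p$-element subsets of $\Phi$. This is the barycentric subdivision of the sphere $\partial\Delta$.

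Suppose a relative interior point of $\Delta$ were missing from $\Omega$. Radial projection from that point would retract $\Omega$ onto $\partial\Delta$. The fundamental cycle of $\partial\Delta$ would then be a boundary modulo $2$ in $\partial\Delta$, which is false. Hence $A_1,\dots,A_m$ cover the relative interior of $\Delta$. Being closed, they cover $\Delta$.

``$\subseteq$'': Let $A_1,\dots,A_m$ cover $\Delta$. By compactness, there is $\tau>0$ such that $A_S\ne\emptyset$ whenever some set of diameter less than $\tau$ meets every $A_i$, $i\in S$. Triangulate $\Delta$ with simplices of diameter less than $\tau$. Label each interior vertex with some $i\le m$ such that $A_i$ contains it. Label each boundary vertex with some $\phi_j$ such that $t_j=0$ and $t_{j+1}>0$, with indices modulo $p+1$. Let $\mm{F}$ consist of the $(p+1)$-element sets that are the label set of an odd number of $p$-simplices. Every $S\in\mm{F}$ has $A_S\ne\emptyset$, and in particular $S\neq\Phi$.

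To verify \eqref{eq:parity}, count the pairs of a $p$-simplex and a facet of it with label set $R$. A simplex with a repeated label contributes $0$ or $2$, and an interior facet is counted twice. So $\#\{S\in\mm{F}\mid S\supseteq R\}$ has the parity of the number of boundary $(p-1)$-simplices with label set $R$. This number is zero unless $R\subseteq\Phi$.

Let $R=\Phi\setminus\{\phi_{l-1}\}$. The label $\phi_{j-1}$ never occurs on $F_j$, so the simplices in question lie in $F_l$. After renaming each $\phi_j$ as $j+1$, the labels on $F_l$ satisfy Lemma~\ref{lem:sperner}. The number is therefore odd.
\end{proof}

\subsection{A Polynomial-Size Representation}

\begin{thm}\label{thm:hz}
Fix $p$. Let $\mm{C}_1,\dots,\mm{C}_m\subseteq\R^n$ be given by rational CG-Reps, and let $\mm{W}$ be given as a union of $t$ rational $p$-simplices. In time polynomial in the input size, including $n$, one can
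\begin{itemize}
\item[i)] decide whether a given point belongs to $\mm{X}\ominus\mm{W}$;
\item[ii)] represent $\mm{X}\ominus\mm{W}$ exactly as a hybrid zonotope with $O(t\,m^p\log m)$ binary factors.
\end{itemize}
\end{thm}

\begin{proof}
We treat one simplex $\Delta$ and intersect the results. By Lemma~\ref{lem:cz}, the $O(m^{p+1})$ sets $\mm{P}_S$ have polynomial-size CG-Reps. Discard the empty ones by linear programming. For i), find the $S$ with $x\in\mm{P}_S$, again by linear programming. Whether they include a filling is a linear feasibility problem over the field with two elements.

For ii), the matrix of the system \eqref{eq:parity} has $K=\binom{m+p+1}{p}$ rows. The columns that form a minimal filling are linearly independent, so fillings with at most $K$ members suffice. We select the members by logarithmic encoding, as in \cite{vielma}. Give the sets $S$ and one blank symbol distinct binary codes of length $O(\log m)$. For $l=1,\dots,K$, introduce a probability vector $\lambda_l$ over these symbols, and require its average code to equal a vector of binary variables. The codes are distinct vertices of a cube, so $\lambda_l$ is a unit vector.

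Require $z_S:=\sum_l\lambda_{l,S}\le1$. Then $z$ is the indicator vector of an arbitrary family with at most $K$ members. Express \eqref{eq:parity} by setting $\sum_{S\supseteq R}z_S-2n_R$ equal to $1$ if $R\subseteq\Phi$ and to $0$ otherwise, where the integer $n_R$ is written with $O(\log m)$ bits. Finally, impose for each $S$
\begin{align*}
y_S\in\mm{P}_S,\qquad\|x-y_S\|_\infty\le\Gamma(1-z_S),
\end{align*}
where $\Gamma$ bounds the diameter of $\mm{X}\oplus(-\Delta)$. By Theorem~\ref{thm:formula}, the feasible $x$ form $\mm{X}\ominus\Delta$. There are $O(K\log m)$ binary variables.
\end{proof}

\begin{rmk}
A zonotope of fixed dimension $p$ can be triangulated in time polynomial in the size of its generator matrix, so Theorem~\ref{thm:hz} applies to it. The hardness result \cite[Proposition~1]{yang} concerns unbounded $p$. Orders similar to those above arise in counting the intersection patterns of convex sets \cite{bj}.
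\end{rmk}

\section{Reducing the Number of Pieces}\label{sec:reduce}

By Proposition~\ref{prop:hard}, one exact subtraction can increase the number of pieces exponentially. Up to an error $\eps$ and in fixed dimension, the opposite happens: subtracting an ellipsoid makes \emph{any} bounded set simple. The next lemma adapts Dudley's nearest-point construction \cite{dudley} to nonconvex sets.

\begin{lem}\label{lem:dist}
Let $C\subseteq\R^d$ be nonempty and closed, let $D=\dist(\cdot,C)$, and suppose that $\{D\ge\frac14\}\subseteq[-R,R]^d$. For $0<\delta\le\frac1{64}$, there is a union $\mm{P}$ of polytopes with
\begin{align*}
\{D\ge1+\delta\}\subseteq\mm{P}\subseteq\{D\ge1\}.
\end{align*}
Each polytope is a box cut by halfspaces, and there are $O(\delta^{-(d-1)/2})$ boxes and halfspaces in total. A set of diameter $O(\sqrt\delta)$ meets $O(1)$ of the polytopes. The constants depend only on $d$ and $R$.
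\end{lem}

\begin{proof}
Let $s=\sqrt\delta$ and $h=s/\sqrt d$. The \emph{nodes} $z\in h\mathbb{Z}^d$ are the centers of cubes of diameter $s$ that tile $\R^d$. For each node, fix a nearest point $\pi(z)\in C$.

\emph{Counting nodes.} For $t\in\{\frac12,1\}$, let $\Sigma_t$ be the set of nodes with $|D(z)-t|\le2s$. We claim that $\#\Sigma_t=O(h^{-(d-1)})$. For $z\in\Sigma_t$, the vector $u=z-\pi(z)$ has $|u|\ge\frac14$ and a coordinate with $|u_i|\ge|u|/\sqrt d$. Classify the nodes by $i$ and the sign of $u_i$, say $u_i>0$. For $0\le r\le1/(4\sqrt d)$,
\begin{align*}
D(z-re_i)\le\sqrt{|u|^2-ru_i}\le D(z)-r/(2\sqrt d).
\end{align*}
If $z-re_i$ is also in $\Sigma_t$, this forces $r\le8dh$. So on a grid line parallel to $e_i$, each interval of length $1/(4\sqrt d)$ holds at most $8d+1$ nodes of this class. Only $O(h^{-(d-1)})$ grid lines meet $[-R,R]^d$, which proves the claim.

\emph{Construction.} Call a cube with center $z$ \emph{inner} if $D(z)\ge1+s$, and \emph{critical} if $|D(z)-1|<s$. We have $D\ge1$ on inner cubes, and $D<1$ on cubes of neither type. Merge the inner cubes into maximal runs in direction $e_1$, and include these boxes in $\mm{P}$. Each run is followed by a critical cube, so there are at most $\#\Sigma_1$ runs.

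Let $Q$ be a critical cube with center $z$. Call $v\in\Sigma_{1/2}$ a \emph{witness} for $Q$ if $|2v-\pi(v)-z|\le4s$. Include in $\mm{P}$ the set of $y\in Q$ such that
\begin{align}
|y-\pi(v)|^2-|y-z|^2\ge1+\delta\label{eq:half}
\end{align}
for all witnesses $v$. This inequality is affine in $y$. Each $v$ is a witness for $O(1)$ cubes, which gives the stated total. Different polytopes use different cubes, which gives the bound for sets of diameter $O(\sqrt\delta)$.

\emph{Inclusions.} If $y\in Q$ and $D(y)\ge1+\delta$, the left side of \eqref{eq:half} is at least $(1+\delta)^2-\delta/4$, so $y\in\mm{P}$.

Now let $y\in Q$ with $t:=D(y)<1$, and note that $t>1-\frac32s$. Let $c\in C$ be nearest to $y$, and let $v$ be a node within $s/2$ of the midpoint $(y+c)/2$. Since $D=t/2$ at the midpoint, $v\in\Sigma_{1/2}$. Put $\zeta=\pi(v)-c$. From $|v-\pi(v)|\le|v-c|$ we get
\begin{align*}
|\zeta|^2\le2(v-c)^\top\zeta\le(y-c)^\top\zeta+s|\zeta|.
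\end{align*}
Consequently,
\begin{align*}
t^2\le|y-\pi(v)|^2&=t^2-2(y-c)^\top\zeta+|\zeta|^2\\
&\le t^2+|\zeta|(2s-|\zeta|).
\end{align*}
This gives $|\zeta|\le2s$, hence $|2v-\pi(v)-z|\le s+2s+s/2$, so $v$ is a witness for $Q$. It also gives $|y-\pi(v)|^2\le t^2+\delta<1+\delta$. Thus $y$ violates \eqref{eq:half}.
\end{proof}

\begin{prop}\label{prop:reduce}
Let $\mm{E}\subseteq\R^n$ be an ellipsoid of dimension $d\ge1$, and let $\mm{V}$ be any subset of $R\mm{B}$. For all small $\eps>0$, there is a union $\uY=Reduce(\mm{V},\mm{E},\eps)$ of constrained zonotopes, with $O(\eps^{-\beta})$ pieces and generators in total, such that
\begin{align*}
\mm{V}\ominus(\mm{E}\oplus\eps\mm{B})\subseteq\uY\subseteq\mm{V}\ominus\mm{E}.
\end{align*}
A set of diameter $O(\sqrt\eps)$ meets $O(\eps^{-(n-d)/2})$ pieces. The construction accesses $\mm{V}$ only through $O(\eps^{-n})$ tests of whether it contains a parallelotope. The constants depend only on $n$, $\mm{E}$ and $R$.
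\end{prop}

\begin{proof}
A linear change of coordinates alters $\eps$ by a constant factor. So assume that $\mm{E}$ is the unit ball of $\R^d\times\{0\}$, and write $y=(y',y'')$ accordingly. Let $\eta=\eps/(4n)$. Call $c\in\eta\mathbb{Z}^n$ \emph{bad} if the cube $Q_c=c+[-\frac\eta2,\frac\eta2]^n$ is not contained in $\mm{V}$. Every $c$ outside $R\mm{B}$ is bad.

For each of the $O(\eps^{-(n-d)})$ values of $c''$ with $|c''|\le R$, let $C=\{c'\mid(c',c'')\text{ is bad}\}$ and $D=\dist(\cdot,C)$. Apply Lemma~\ref{lem:dist} with $\delta=\eps/4$, after scaling by $\rho=1+\eps/4$. Since $\rho^2\le1+\frac34\eps$, we obtain $\mm{P}$ with
\begin{align*}
\{D\ge1+\tfrac34\eps\}\subseteq\mm{P}\subseteq\{D\ge\rho\}.
\end{align*}
Let $\uY$ be the union of the slices $\mm{P}\times(c''+[-\frac\eta2,\frac\eta2]^{n-d})$. The counts follow from Lemmas~\ref{lem:cz} and~\ref{lem:dist}, because $n-d+\frac{d-1}2=\beta$.

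Let $y$ belong to the slice of $c''$. Each point of $y+\mm{E}$ lies in a cube $Q_{(c',c'')}$ with $|c'-y'|\le1+\eta\sqrt d/2<\rho$. Such a cube is not bad, so $y+\mm{E}\subseteq\mm{V}$.

Conversely, let $y+\mm{E}\oplus\eps\mm{B}\subseteq\mm{V}$, and let $c''$ be a lattice point nearest to $y''$. If $|c'-y'|\le1+\frac34\eps$, then $Q_{(c',c'')}\subseteq y+\mm{E}\oplus\eps\mm{B}$, since $\eta\sqrt n\le\eps/4$. Hence $|c''|\le R$ and $D(y')\ge1+\frac34\eps$, so $y\in\uY$.
\end{proof}

\section{Backward Reachable Set Computation for Nonlinear Systems}\label{sec:brs}

Let $\mm{L}=[-\frac{\eps}{4n},\frac{\eps}{4n}]^n\subseteq\frac\eps4\mm{B}$. Divide the box of Assumption~\ref{as:sys} into $O(\eps^{-(n+q)/2})$ cells $\mm{R}$ of diameter $O(\sqrt\eps)$. Choose them so that the linearization $f_{\mm{R}}$ at the center satisfies $f-f_{\mm{R}}\in\mm{L}$ on $\mm{R}$.

Algorithm~\ref{alg} is run from $\uX_0=\mm{X}_0$. As in \cite{yang}, the linearization error is subtracted together with the disturbance. The set $\mm{V}$ is never listed. A test $Q\subseteq\mm{V}$ means $0\in\uX_k\ominus(Q\oplus\mm{Z}\oplus\mm{L})$, and is answered by Theorem~\ref{thm:hz} i) with $p=n$.

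\begin{algorithm}[h]
\caption{$(\uY_k,\uX_{k+1})=$ UnionBRS$(\uX_k)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\mm{V}\leftarrow\uX_k\ominus(\mm{Z}\oplus\mm{L})$ \COMMENT{Theorem~\ref{thm:hz}}
\STATE $\uY_k\leftarrow Reduce(\mm{V},\mm{E},\eps/2)$ \COMMENT{Proposition~\ref{prop:reduce}}
\STATE $\uX_{k+1}\leftarrow\emptyset$
\FOR{each cell $\mm{R}$, piece $\mm{P}$ of $\uY_k$ and piece $\mm{H}$ of $\mm{X}_{\rm safe}$}
\STATE $\mm{S}\leftarrow\{(x,u)\in\mm{R}\cap(\mm{H}\times\mm{U})\mid f_{\mm{R}}(x,u)\in\mm{P}\}$
\STATE If $\mm{S}\ne\emptyset$, add its projection onto $x$ to $\uX_{k+1}$
\ENDFOR
\RETURN $\uY_k$, $\uX_{k+1}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Fix a problem satisfying Assumptions~\ref{as:sys} and~\ref{as:W}. For all small $\eps>0$ and all $k\ge0$:
\begin{itemize}
\item[i)] the inclusions \eqref{eq:goal} hold;
\item[ii)] $\uY_k$ has $O(\eps^{-\beta})$ pieces and generators in total;
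\item[iii)] $\uX_k$ is a union of $O(\eps^{-\beta-(q+1)/2})$ constrained zonotopes;
\item[iv)] one step uses polynomially many (in $1/\eps$) linearizations, arithmetic operations and linear programs of polynomial dimensions.
\end{itemize}
None of these bounds depends on $k$. The constant in ii) depends only on $n$, $\mm{W}$ and the radius of a ball containing $\mm{X}_0\cup\mm{X}_{\rm safe}$.
\end{thm}

\begin{proof}
Suppose that $\mm{X}_k^\eps\subseteq\uX_k\subseteq\mm{X}_k$, which holds for $k=0$. By Lemma~\ref{lem:mink} i) and Proposition~\ref{prop:reduce},
\begin{align*}
\uX_k\ominus(\mm{W}\oplus\mm{L}\oplus\tfrac\eps2\mm{B})\subseteq\uY_k\subseteq\uX_k\ominus(\mm{W}\oplus\mm{L}).
\end{align*}
Since $\mm{L}\oplus\mm{L}\subseteq\frac\eps2\mm{B}$, it follows that
\begin{align}
\mm{Y}_k^\eps\oplus\mm{L}\subseteq\uY_k,\qquad\uY_k\oplus\mm{L}\subseteq\mm{Y}_k.\label{eq:margin}
\end{align}
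Let $(x,u)\in\mm{R}$. By \eqref{eq:margin}, $f(x,u)\in\mm{Y}_k^\eps$ implies $f_{\mm{R}}(x,u)\in\uY_k$, which in turn implies $f(x,u)\in\mm{Y}_k$. Hence $\mm{X}_{k+1}^\eps\subseteq\uX_{k+1}\subseteq\mm{X}_{k+1}$, and i) follows by induction.

All $\uX_k$ lie in $\mm{X}_0\cup\mm{X}_{\rm safe}$, so Proposition~\ref{prop:reduce} gives ii). Each $f_{\mm{R}}(\mm{R})$ has diameter $O(\sqrt\eps)$ and meets $O(\eps^{-(n-d)/2})$ pieces of $\uY_k$. Multiplying by the number of cells and using Lemma~\ref{lem:cz} gives iii). Statement iv) follows from ii), iii) and the constructions, since $n$ is fixed.
\end{proof}

\begin{rmk}
The same size suffices for infinite-horizon safety, with no regularity of $f$. Let $\mm{X}^*\subseteq\mm{X}_{\rm safe}$ be controlled invariant under the disturbance set $\mm{W}\oplus\eps\mm{B}$, and let $\uY=Reduce(\mm{X}^*\ominus\mm{Z},\mm{E},\eps)$. At every $x\in\mm{X}^*$, some $u\in\mm{U}$ has $f(x,u)\in\uY$. Every such $u$ keeps the state in $\mm{X}^*$ for all $w\in\mm{W}$.
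\end{rmk}

\section{A Worst-Case Example}\label{sec:example}

We show that Theorem~\ref{thm:alg} ii) is optimal for \emph{every} disturbance set it covers. The system does not depend on $\eps$, and the pieces may be arbitrary convex sets.

\begin{thm}\label{thm:lower}
Let $n\ge2$, and suppose that either
\begin{itemize}
\item[a)] $\mm{W}$ satisfies Assumption~\ref{as:W} and $\beta$ is given by \eqref{eq:beta}; or
\item[b)] $\mm{W}$ is any nonempty compact convex set and $\beta=\frac{n-1}2$.
\end{itemize}
There are a $C^\infty$ map $f$ independent of $u$, polytopes $\mm{X}_0$ and $\mm{X}_{\rm safe}$, and $c>0$ with the following property. For every small $\eps>0$, there is $k=O(\log(1/\eps))$ such that
\begin{align*}
\cov(\mm{Y}_k^\eps,\mm{Y}_k)\ge c\,\eps^{-\beta},\qquad
\cov(\mm{X}_k^\eps,\mm{X}_k)\ge c\,\eps^{-\beta}.
\end{align*}
\end{thm}

The system folds the boundary of the BRS into ever finer wrinkles. Wrinkles of depth $\eps$ survive the Minkowski difference down to wavelength $\eps$ in the directions where $\mm{W}$ has a corner, and down to $\sqrt\eps$ in the others.

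Let $T_M$ be the Chebyshev polynomial, $T_M(\cos\theta)=\cos M\theta$. For $M\in\{2,4\}$, fix a $C^\infty$ Lipschitz map $g_M:\R\to[-1,2]$ that equals $T_M$ on $[-1,1]$. Let $\Lambda\ge1$ be a Lipschitz constant of both maps. Choose $\eta\in(0,\frac14]$ with $(2\Lambda)^\eta<2$, and put
\begin{align*}
\alpha=2^\eta,\qquad s=(1-1/\alpha)/8,\qquad\kappa=s^2/6.
\end{align*}

\begin{lem}\label{lem:shadow}
For $M\in\{2,4\}$ and all large $k$, there is a set $P_M\subseteq(-1,1)$ of at least $M^k/8$ points such that
\begin{itemize}
\item[i)] between any two of them lies a solution of $T_{M^k}(t)=-1$;
\item[ii)] if $t_0\in P_M$ and $t_{j+1}=g_M(t_j+e_j)$ with $|e_j|\le\kappa\alpha^jM^{-k}$ for $0\le j<k$, then $t_k\ge-\frac12$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Theta$ be the set of $\theta\in(0,\pi)$ with $\cos(M^k\theta)\ge0$ and $\dist(M^j\theta,\pi\mathbb{Z})\ge3s\alpha^{-j}$ for all $j\ge0$. Its measure is at least $\frac\pi2-\sum_j6s\alpha^{-j}\ge\frac\pi4$. The solutions of $\cos(M^k\theta)=-1$ cut $(0,\pi)$ into intervals of length at most $2\pi M^{-k}$, so $\Theta$ meets at least $M^k/8$ of them. Take one $\theta\in\Theta$ from each, and let $P_M$ consist of their cosines. This gives i).

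For ii), let $t_0=\cos\theta$ and $J=\lfloor(1-\eta)k\rfloor$. We show by induction that, for $j\le J$, we have $t_j=\cos\varphi_j$ with
\begin{align}
|\varphi_j-M^j\theta|\le\frac{\pi\kappa}{2s}M^{j-k}\sum_{l<j}\Big(\frac{\alpha^2}M\Big)^l\le sM^{j-k}.\label{eq:angle}
\end{align}
The second inequality holds because $\alpha^2/M\le2^{-1/2}$. Start with $\varphi_0=\theta$, and assume \eqref{eq:angle} for some $j<J$.

Since $(M\alpha)^j\le M^{(1+\eta)j}\le M^k$, the right side of \eqref{eq:angle} is at most $s\alpha^{-j}$. Hence $\dist(\varphi_j,\pi\mathbb{Z})\ge2s\alpha^{-j}$, and $|\sin\varphi|\ge\frac2\pi s\alpha^{-j}$ whenever $|\varphi-\varphi_j|\le s\alpha^{-j}$. Also $|e_j|\le\frac2\pi s^2\alpha^{-2j}$, because $\alpha^3\le M$. Therefore $t_j+e_j=\cos(\varphi_j+\psi)$ for some $\psi$ with $|\psi|\le\frac{\pi\kappa}{2s}\alpha^{2j}M^{-k}$. Setting $\varphi_{j+1}=M(\varphi_j+\psi)$ completes the induction.

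Without the errors $e_J,\dots,e_{k-1}$, the final value would be $\cos(M^{k-J}\varphi_J)\ge-s\ge-\frac18$. These errors change it by at most $k\kappa\Lambda^{\eta k+1}\alpha^k2^{-k}$. This tends to $0$ by the choice of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Coordinates.} In case b), put $d=n$. We first arrange that $0\in\mm{W}\subseteq[-\frac12,\frac12]^n$ and that, for some $K$, every $w\in\mm{W}$ satisfies $w_n\le0$ and
\begin{align}
w_i^2\le K|w_n|\ \ (i<d),\qquad|w_i|\le K|w_n|\ \ (d\le i<n).\label{eq:cap}
\end{align}
A translation of $\mm{W}$ can be absorbed in $f$, and a linear change of coordinates alters $\eps$ by a constant factor.

In case a), choose a linear functional $\nu$ that is nonzero on $\mm{E}$ and has a unique maximizer $z^*$ on $\mm{Z}$. Let $e^*$ be its maximizer on $\mm{E}$. Then $|z-z^*|=O(\nu(z^*-z))$ on $\mm{Z}$, and $|e-e^*|^2=O(\nu(e^*-e))$ on $\mm{E}$. Move $z^*+e^*$ to the origin. Take $\nu$ as the last coordinate, and choose the axes so that those numbered $1,\dots,d-1,n$ span the linear hull of $\mm{E}$. This gives \eqref{eq:cap}.

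In case b), translate $\mm{W}$ away from the origin and let $w^*$ be a point of largest norm. Then $|w-w^*|^2\le2w^{*\top}(w^*-w)$ on $\mm{W}$. Move $w^*$ to the origin and take $w^{*\top}$ as the last coordinate. In both cases, finish by scaling.

\emph{The system.} Let $M_i=2$ for $i<d$ and $M_i=4$ for $d\le i<n$. Let $v:\R\to[-2,\infty)$ be smooth and nondecreasing, with $v(t)=\alpha t$ for $t\ge-1$. Define
\begin{align*}
f(x)&=\big(g_{M_1}(x_1),\dots,g_{M_{n-1}}(x_{n-1}),v(x_n)\big),\\
\mm{Y}_0&=\{y\in[-4,4]^n\mid y_n\le1+y_i\ \ \forall i<n\},
\end{align*}
and $\mm{X}_{\rm safe}=[-5,5]^n$. By Lemma~\ref{lem:mink} iii), there is a polytope $\mm{X}_0$ with $\mm{X}_0\ominus\mm{W}=\mm{Y}_0$.

Let $k$ be the largest integer with $\eps\le c_04^{-k}$, for a small constant $c_0$ fixed below. Consider the test points
\begin{align*}
\mm{T}=P_{M_1}\times\dots\times P_{M_{n-1}}\times\{\eps\}.
\end{align*}
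There are at least $8^{1-n}2^{k(d-1)}4^{k(n-d)}=\Omega(\eps^{-\beta})$ of them. Since $0\in\mm{W}$, we have $\mm{Y}_k^\eps\subseteq\mm{X}_k^\eps$ and $\mm{Y}_k\subseteq\mm{X}_k$. It thus suffices to prove the following two claims.

\emph{No segment between two test points lies in $\mm{X}_k$.} By Lemma~\ref{lem:shadow} i), such a segment contains a point $x$ with $x_n=\eps$ and $T_{M_i^k}(x_i)=-1$ for some $i<n$. If $x\in\mm{X}_k$, then the iterate $f^k(x)$ lies in $\mm{Y}_0$, because $0\in\mm{W}$. But its $i$th coordinate is $-1$ and its last coordinate is $\alpha^k\eps>0$, a contradiction.

\emph{Every test point lies in $\mm{Y}_k^\eps$.} Let $y^0\in\mm{T}$, and let
\begin{align*}
x^j=y^j+w^j+r^j,\qquad y^{j+1}=f(x^j)
\end{align*}
with arbitrary $w^j\in\mm{W}$ and $|r^j|\le\eps$ for $0\le j<k$. We must show that all $x^j$ are safe and that $y^k+\eps\mm{B}\subseteq\mm{Y}_0$.

Define $b_0=\eps$ and $b_{j+1}=\alpha(b_j+w_n^j+\eps)$. We have $v(t)\le\max\{\alpha t,-\alpha\}$, and $\alpha(-1+\eps)\le-1$ for small $\eps$. So $y_n^j\le\max\{b_j,-1\}$ by induction. Put $H=1+\sum_{l\ge0}\alpha^{-l}$ and $S_j=\sum_{l<j}\alpha^{-l}|w_n^l|$. Then
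\begin{align}
y_n^j\le\max\{\alpha^j(H\eps-S_j),-1\}.\label{eq:height}
\end{align}
For small $\eps$, this is at most $Hc_0(\alpha/4)^k\le\frac14$. Hence every $y^j$ lies in $[-1,2]^{n-1}\times[-2,\frac14]$, and every $x^j$ is safe. It remains to check that $y_n^k+2\eps\le1+y_i^k$ for all $i<n$.

If $S_k\ge(H+2)\eps$, then \eqref{eq:height} gives $y_n^k\le-2\eps$. The inequality follows from $y_i^k\ge-1$.

Otherwise $|w_n^j|\le(H+2)\alpha^j\eps$ for all $j<k$. By \eqref{eq:cap}, $|w_i^j+r_i^j|$ is $O(\alpha^j\sqrt\eps)$ for $i<d$, and $O(\alpha^j\eps)$ for $d\le i<n$. For small enough $c_0$, both bounds are at most $\kappa\alpha^jM_i^{-k}$. Lemma~\ref{lem:shadow} ii) gives $y_i^k\ge-\frac12$, and the inequality follows from $y_n^k\le\frac14$.
\end{proof}

\begin{rmk}
Yang et al.\ note that overlap between pieces reduces the loss of piecewise subtraction. Theorems~\ref{thm:alg} and~\ref{thm:lower} quantify this. If $\mm{P}$ ranges over the pieces of $\uY_k$, the overlapping convex sets $\mm{P}\oplus\mm{W}$ lie in $\mm{X}_k$, and subtracting $\mm{W}$ from each returns $\uY_k\supseteq\mm{Y}_k^\eps$. Conversely, subtracting $\mm{W}$ from a convex subset of $\mm{X}_k$ gives a convex subset of $\mm{Y}_k$. So the worst-case number of overlapping pieces needed for piecewise subtraction to recover $\mm{Y}_k^\eps$ is $\Theta(\eps^{-\beta})$.
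\end{rmk}

\section{Conclusion \& Future Work}

A polytope of fixed dimension can be subtracted exactly from a union of constrained zonotopes in polynomial time, with a nearly optimal number of binary factors. Together with a reduction step, this makes splitting robustly complete for $C^2$ systems of fixed dimension, with a stored size that does not grow with the horizon. For sums of a polytope and an ellipsoid, the optimal exponent of this size is determined by $n$ and the dimension of the ellipsoid.

Several questions remain open. The bounds of Sec.~\ref{sec:exact} differ by a factor $\log m$. For an explicit list of the pieces of $\mm{X}_k$, as opposed to $\mm{Y}_k$, our upper and lower exponents differ by $(q+1)/2$. We have not determined the exponent for sums of several lower-dimensional ellipsoids. Finally, the running time of Algorithm~\ref{alg} is a polynomial of high degree, and a practical implementation would need to apply the containment tests adaptively.

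\end{document}
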